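# Cycle cover with short cycles: beating greedy for each cycle bound, and nearly matching hardness for large bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lane covering problem asks for a cheapest family of cycles, each with at most $k$ edges, that covers a given set of directed edges in a metric. Immorlica, Mahdian and Mirrokni proved that the greedy algorithm has ratio $1+(k-1)(1-2^{-1/(k-1)})=1+\ln2-\Theta(1/k)$, and that the problem is APX-hard. For all sufficiently large $k$, we give a randomized algorithm with expected ratio $1+\ln 2-k^{-1/2-o(1)}$. The exponent $1/2$ is optimal: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the ratio $1+\ln2-C\sqrt{\ln k/k}$ is unattainable for an absolute constant $C$ and all large $k$. We also show that, for every $\varepsilon>0$, the ratio $1+\ln2-\varepsilon$ is NP-hard once $k$ is large enough. Finally, for every fixed $k\ge3$ we give a deterministic algorithm whose ratio is strictly below the greedy bound.

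## 1 Introduction

A cycle cover problem asks for inexpensive cycles that together traverse prescribed edges of a graph. In the *lane covering problem* of Ergun, Kuyzu and Savelsbergh [4], the prescribed edges are truckload shipments, called lanes, and a route may have at most $k$ legs.

Serving every lane by a round trip costs at most twice the optimum. Immorlica, Mahdian and Mirrokni [10, Theorem 4.1] showed that a greedy algorithm achieves the ratio
$$\lambda_k=1+(k-1)\left(1-2^{-1/(k-1)}\right)=1+\ln2-\Theta(1/k).$$
Their lower bounds were APX-hardness and an integrality gap of $1.15$. We know of no later improvement of these bounds for large $k$.

In this paper we determine the limit of the best possible ratio, and the exponent at which the limit is approached, under standard complexity assumptions. For all sufficiently large $k$, our main algorithm has expected ratio at most
$$1+\ln 2-\frac{\exp(-(\ln\ln k)^2)}{\sqrt k}$$
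(Theorem 4.1). It samples cycles from a linear programming solution, adjusts the sampling rates in view of the outcome, and samples again. Its running time is polynomial even if $k$ is part of the input.

We then show that this is close to optimal (Theorem 7.1). Unless $\mathrm P=\mathrm{NP}$, no constant below $1+\ln2$ is achievable for all $k$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the saving below $1+\ln 2$ is $O(\sqrt{\ln k/k})$. Under the latter assumption, the best randomized ratio is therefore
$$1+\ln2-k^{-1/2+o(1)}\qquad(k\to\infty).$$
The same expression gives the integrality gap of the natural relaxation, unconditionally (Theorem 7.2). We do not determine the $k^{o(1)}$ factor.

Since the main algorithm's guarantee requires $k$ to be large, we also give a deterministic algorithm with ratio below $\lambda_k$ for every fixed $k\ge3$ (Theorem 5.1). For $k=3,4,5$ its ratios are $3/2$, $19/12$ and $19/12$. These are also below the numerical estimates $1.54$, $1.59$ and $1.62$ given in [10] for a modified greedy algorithm.

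**Related Works.** A $\rho$-approximation for weighted $k$-set packing, applied to the savings of cycles over round trips, gives a $(2-1/\rho)$-approximation for lane covering with fixed $k$. The algorithms of Tong and Xu [18] and Thiery and Ward [17] thus give ratios below $1.41$ for $k=3$ and below $1.57$ for $k=4$. These beat Theorem 5.1, and newer packing algorithms such as [16] may do so for a few more small values of $k$. This route does not help for large $k$, since $\rho$ must grow with $k$ unless $\mathrm P=\mathrm{NP}$ [9].

Barak et al. [2] gain $\Omega(1/\sqrt D)$ over a random assignment for degree-$D$ instances of odd XOR and for triangle-free constraint satisfaction instances. Our algorithm follows their plan of making some choices at random and the rest in response, but our instances need not be triangle-free. Janzer and Portier [11] use high-order statistics to suppress unwanted correlations in hypergraph cuts, and Section 4.3 is in the same spirit. The potential in Section 5 is that of Hart and Mas-Colell [8]. Gupta, Lee and Li [7] use a related potential for set cover.

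Our lower bound starts from Feige's set systems [5], in a form close to that of Moshkovitz [13]. Guha and Khuller [6] used the same tradeoff between sets bought and elements missed. Sampling to reduce degrees goes back to Trevisan [19], and we obtain large girth by the random copying of Cohen-Addad, Karthik and Lee [3]. The new step is to realize such set systems as lane covering instances.

**Structure of the Paper.** Section 2 defines the problem. Section 3 gives the main algorithm and Section 4 analyzes it. Section 5 treats every fixed $k$, and Section 6 adds a constraint on cycle length. Section 7 proves the lower bounds.

## 2 Problem statement

We are given a complete bidirected graph with symmetric edge lengths $\ell$ satisfying the triangle inequality, a set $L$ of directed edges called *lanes*, and an integer $k\ge3$. A directed cycle is *feasible* if it has at most $k$ edges. We seek feasible cycles of minimum total length, denoted OPT, that cover $L$. A closed walk splits into simple cycles of the same total length, so it does not matter whether cycles are required to be simple.

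For a lane $e$ we write $w_e=\ell_e$, and for $S\subseteq L$ we write $w(S)=\sum_{e\in S}w_e$. The *round trip* of $e$ is the two-edge cycle through it, and costs $2w_e$. Lanes of length zero are covered for free, so we assume $w_e>0$.

## 3 The two-round algorithm

### 3.1 Linear programming formulation

We use the relaxation from [10], which has a variable for each feasible cycle $C$:
$$\mathrm{LP}=\min\Big\{\sum_C\ell_Cx_C\ :\ \sum_{C\ni e}x_C\ge1\ \text{ for all } e\in L,\quad x\ge0\Big\}.\tag{3.1}$$

**Lemma 3.1.** *In polynomial time, even if $k$ is part of the input, one can find an indexed family $\mathcal S$ of nonempty subsets of $L$ and weights $x_S>0$ with the following properties. Each $S$ lies in a known feasible cycle of length $c_S$, so $|S|\le k$ and $c_S\ge w(S)$. Moreover,*
$$\sum_{S\ni e}x_S=1\quad(e\in L),\qquad \sum_Sx_Sc_S\le \mathrm{LP}.$$

*Proof.* To separate a point $y$ for the dual of (3.1), give each edge the weight $\ell_e-y_e$, with $y_e=0$ outside $L$. Dynamic programming finds a lightest closed walk with at most $k$ edges. If its weight is negative, one of its simple cycles is a violated constraint. The ellipsoid method therefore gives an optimal solution of polynomial support.

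Replace each cycle by its set of lanes. For each lane in turn, delete it from sets until its total weight is exactly one, splitting at most one set into two weighted copies. Discard empty sets. ∎

To *buy* $S$ means to add its cycle to the solution.

### 3.2 The algorithm

Scale the lengths so that $w(L)=1$, and put $t=(\ln2)/2$. For $a,b\in\mathbb R^L$, let $\langle a,b\rangle=\sum_ew_ea_eb_e$, with norm $\|\cdot\|$. For $g\in\mathbb R^{\mathcal S}$, define $Ag\in\mathbb R^L$ by
$$(Ag)_e=\sum_{S\ni e}x_Sg_S .$$
This is an average of the $g_S$. Jensen's inequality gives
$$\|Ag\|^2\le\sum_Sx_Sw(S)g_S^2,\qquad\text{where }\sum_Sx_Sw(S)=1.\tag{3.2}$$

**Algorithm 3.1.**

1. Buy each $S\in\mathcal S$ independently with probability $1-\exp(-tx_S)$.
2. Let $u_e=1$ if no bought set contains $e$, and $u_e=0$ otherwise. Put $Z_e=\sqrt2\,u_e-1$. Find $g\in[-1,1]^{\mathcal S}$ maximizing
$$Q(g)=\langle Z,Ag\rangle-\tfrac12\|Ag\|^2 .$$
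3. Buy each $S$ independently with probability $1-\exp(-tx_S(1+g_S))$.
4. Cover the remaining lanes by round trips.

Step 2 is a concave quadratic program. We analyze exact arithmetic. Polynomially many bits of precision change the expected cost by at most $\mathrm{LP}/k^2$, which the proof of Theorem 4.1 absorbs.

## 4 Analysis

We first show that the saving below $1+\ln2$ is proportional to $\mathbb E\max Q$. We then exhibit two candidates for $g$. One is good when the sets overlap heavily and the other when they do not. These candidates are needed only in the analysis.

### 4.1 Deriving a quadratic bound

Since $\Pr[u_e=1]=\exp(-t)=1/\sqrt2$, we have $\mathbb EZ_e=0$. Also $|Z_e|\le1$.

**Lemma 4.1.** *The expected cost of Algorithm 3.1 is at most $(1+\ln2-\gamma)\,\mathrm{LP}$, where $\gamma=t\,\mathbb E\max_gQ(g)$.*

*Proof.* Let $\Delta=\sum_Sx_S(c_S-w(S))\ge0$, so that $1+\Delta\le\mathrm{LP}$. Step 1 has expected cost at most $t(1+\Delta)$. Conditional on Step 1, Step 3 has expected cost at most
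$$t\sum_Sx_S(1+g_S)c_S\le t+t\langle \mathbf 1,Ag\rangle+2t\Delta .$$

A lane missed in Step 1 is missed again with probability $\exp(-t-t(Ag)_e)$. We use $\exp(-y)\le1-y+y^2$ for $|y|\le1$, together with $0\le1+Z_e\le\sqrt2$. The conditional expected cost of Step 4 is at most
$$\sum_ew_e(1+Z_e)\exp(-t(Ag)_e)\le 1+\langle Z,\mathbf 1\rangle-t\langle \mathbf 1+Z,Ag\rangle+\sqrt2\,t^2\|Ag\|^2 .$$

Since $\sqrt2\,t<1/2$, adding these bounds and taking expectations gives at most $1+2t-\gamma+3t\Delta$. Finally, $Q\le\frac12\|Z\|^2\le\frac12$, so $3t\le1+2t-\gamma$. The cost is thus at most $(1+2t-\gamma)(1+\Delta)$. ∎

### 4.2 Large overlaps

We measure overlap by
$$\kappa=\sum_{S,T}x_Sx_T\frac{w(S\cap T)^2}{w(S)} .$$

**Lemma 4.2.** $\mathbb E\max_gQ(g)\ge t\kappa/2$.

*Proof.* Take $g_S=\sum_{e\in S}w_eZ_e/w(S)\in[-1,1]$. Then $\langle Z,Ag\rangle=\sum_Sx_Sw(S)g_S^2$. By (3.2),
$$Q(g)\ge\tfrac12\sum_Sx_Sw(S)g_S^2.$$
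For any lanes $e,e'$, possibly equal,
$$\mathbb E[Z_eZ_{e'}]=\exp\Big(t\sum_{T\ni e,e'}x_T\Big)-1\ge t\sum_{T\ni e,e'}x_T .$$
Hence $\mathbb Eg_S^2\ge t\sum_Tx_Tw(S\cap T)^2/w(S)^2$. Summing over $S$ proves the lemma. ∎

### 4.3 Small overlaps

We use two standard facts.

- *Hypercontractivity* [14, Theorem 9.21]. If $f$ is a polynomial of degree at most $j$ in independent uniform signs and $q\ge1$, then $\mathbb E|f|^{2q}\le(2q-1)^{qj}(\mathbb Ef^2)^q$.
- *The Mecke formula* [12, Theorem 4.4]. Suppose each $T\in\mathcal S$ independently receives a Poisson number of tokens with mean $\nu_T$. Let $\varphi\ge0$ be a function of the locations of $j$ tokens and of the configuration of the other tokens. The expected sum of $\varphi$ over ordered $j$-tuples of distinct tokens equals $\sum_{T_1,\dots,T_j}\nu_{T_1}\cdots\nu_{T_j}\,\mathbb E\varphi(T_1,\dots,T_j;\Pi)$, where $\Pi$ is a fresh configuration.

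Put
$$J=\lceil\log_2\ln k\rceil,\qquad \beta=\frac{t^J}{12\,J!}.$$

Consider the following experiment. Pick a lane $e$ with probability $w_e$. Then pick $T_1,T_2,\dots$ independently among the sets containing $e$, with probabilities $x_T$. Let $\omega_j=w(T_1\cap\dots\cap T_j)$. The next lemma says that these intersections cannot shrink quickly at every step.

**Lemma 4.3.** *For some $j\in\{1,\dots,J\}$,*
$$\mathbb E\,\frac{\omega_{j+1}}{\sqrt{\omega_j\,w(T_{j+1})}}\ge\frac1{3\sqrt k}.$$

*Proof.* Let $h_j=\mathbb E\ln(\omega_j/w_e)\ge0$. Given $T_1$, the lane $e$ is distributed over $T_1$ in proportion to $w$. So $h_1$ is an average of entropies of distributions on at most $k$ points, and $h_1\le\ln k$.

If $h_{j+1}<h_j/2-1$ held for all $j\le J$, we would get $h_{J+1}<2^{-J}h_1-1\le0$, which is impossible. Choose $j\le J$ with $h_{j+1}\ge h_j/2-1$.

The pairs $(e,T_{j+1})$ and $(e,T_1)$ have the same distribution. By Jensen's inequality, the expectation in the lemma is at least
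$$\exp(h_{j+1}-h_j/2-h_1/2)\ge \exp(-1)/\sqrt k.\qquad∎$$

**Lemma 4.4.** *There is a random vector $f\in\mathbb R^{\mathcal S}$, defined jointly with Step 1, such that:*

(a) $\mathbb E|f_S|^{2q}\le(2q)^{qJ}$ *for every $S$ and every $q\ge1$;*

(b) $\mathbb E\|Af\|^2\le\kappa$;

(c) $\mathbb E\langle Z,Af\rangle\ge\beta/\sqrt k$.

*Proof.* Realize Step 1 as follows. Each set $T$ independently receives a Poisson number of tokens with mean $2tx_T$. Each token $i$ receives an independent uniform sign $\xi_i$. A set is bought if one of its tokens is negative. This gives the correct distribution.

Let $P(e)$ be the set of tokens on sets containing $e$. Then
$$u_e=\prod_{i\in P(e)}\frac{1+\xi_i}2.\tag{4.1}$$

Take $j$ from Lemma 4.3. For a set $I$ of $j$ tokens, write $\xi_I=\prod_{i\in I}\xi_i$ and define the *cell* $C_I=\{e:P(e)=I\}$. The cells are pairwise disjoint and do not depend on the signs. Summing over nonempty cells, define
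$$f_S=\sum_Ia_{S,I}\,\xi_I,\qquad a_{S,I}=\frac{w(S\cap C_I)}{\sqrt{w(S)\,w(C_I)}} .$$

(a) For every placement of the tokens,
$$\sum_Ia_{S,I}^2\le\sum_I\frac{w(S\cap C_I)}{w(S)}\le1.$$
Apply hypercontractivity to the signs.

(b) Let $b(e,e')=\sum_{S\ni e,e'}x_S/\sqrt{w(S)}$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_{S\ni e}x_Sa_{S,I}\Big)^2=\frac1{w(C_I)}\Big(\sum_{e'\in C_I}w_{e'}b(e,e')\Big)^2\le\sum_{e'\in C_I}w_{e'}b(e,e')^2 .$$
The characters $\xi_I$ are orthonormal and the cells are disjoint. Averaging over the signs therefore gives
$$\mathbb E_\xi\|Af\|^2\le\sum_{e,e'}w_ew_{e'}b(e,e')^2=\sum_{S,T}x_Sx_T\frac{w(S\cap T)^2}{\sqrt{w(S)w(T)}}\le\kappa .$$
The last step uses $1/\sqrt{w(S)w(T)}\le\frac12(1/w(S)+1/w(T))$ and symmetry.

(c) By (4.1), $\mathbb E_\xi[Z_e\xi_I]$ equals $\sqrt2\cdot2^{-|P(e)|}$ if $I\subseteq P(e)$, and zero otherwise. In particular, it is always nonnegative, and it is at least $2^{-j}$ for $e\in C_I$.

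Let $D_I\supseteq C_I$ be the intersection of the sets carrying the tokens of $I$. Then
$$\mathbb E_\xi\langle Z,Af\rangle\ge2^{-j}\sum_Sx_S\sum_I\frac{w(S\cap C_I)^2}{\sqrt{w(S)\,w(D_I)}}.$$
Here and below, terms with an empty intersection are zero.

Now apply the Mecke formula. If the tokens of $I$ lie on $T_1,\dots,T_j$, then $C_I$ consists of the lanes of $D=T_1\cap\dots\cap T_j$ that meet no other token. In a fresh configuration, each lane meets no token with probability $\exp(-2t)=1/2$. So the expectation of $w(S\cap C_I)^2$ is at least $w(S\cap D)^2/4$. Dividing by $j!$ to account for the ordering, we obtain
$$\mathbb E\langle Z,Af\rangle\ge\frac{t^j}{4\,j!}\sum_{T_1,\dots,T_j,S}x_{T_1}\cdots x_{T_j}x_S\,\frac{w(S\cap D)^2}{\sqrt{w(S)\,w(D)}} .$$

In the experiment of Lemma 4.3, the first $j+1$ sets are $T_1,\dots,T_j,S$ with probability $x_{T_1}\cdots x_{T_j}x_S\,w(S\cap D)$. The last sum is therefore exactly the expectation bounded in that lemma. Since $t^j/j!\ge t^J/J!$, this proves (c). ∎

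We can now combine the two cases.

**Theorem 4.1.** *There is an absolute constant $k_0$ such that, for every $k\ge k_0$, Algorithm 3.1 returns a cover of expected length at most*
$$\Big(1+\ln2-\frac{\exp(-(\ln\ln k)^2)}{\sqrt k}\Big)\mathrm{LP}.$$
*It runs in polynomial time even if $k$ is part of the input.*

*Proof.* Put $q=\lceil\ln k\rceil$ and $\delta=\frac13(2q)^{-J/2}$. We claim that
$$\mathbb E\max_gQ(g)\ge\frac{t\delta\beta}{2\sqrt k}-\frac2k.\tag{4.2}$$
If $\kappa\ge\beta/\sqrt k$, this follows from Lemma 4.2.

Otherwise, take $f$ from Lemma 4.4. Let $g_S$ be the point of $[-1,1]$ nearest to $\delta f_S$, and put $r=\delta f-g$. Then $|r_S|\le|\delta f_S|^q$, so (a) gives $\mathbb Er_S^2\le3^{-2q}\le k^{-2}$. By (3.2), $\mathbb E\|Ar\|^2\le k^{-2}$.

Using $\|Z\|\le1$ and $\frac12\|Ag\|^2\le\delta^2\|Af\|^2+\|Ar\|^2$, we get
$$\mathbb EQ(g)\ge\frac{\delta\beta}{\sqrt k}-\frac1k-\delta^2\kappa-\frac1{k^2}\ge\frac{2\delta\beta}{3\sqrt k}-\frac2k .$$
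This proves (4.2). Finally,
$$\ln\frac1{\delta\beta}=\frac J2\ln(2q)+O(J\ln(J+1))=\Big(\frac1{2\ln2}+o(1)\Big)(\ln\ln k)^2 .$$
Since $1/(2\ln2)<1$, Lemma 4.1 gives the theorem for large $k$, with room for the numerical error. ∎

**Remark 1.** The proof uses the symmetry of the lengths but not the triangle inequality.

## 5 Covering with small cycles

Let $H_m$ be the $m$th harmonic number, with $H_0=0$, and define
$$\mu_k=\sum_{j=1}^k\min\Big\{\frac1j,\frac2k\Big\}=1+H_{2m}-H_m,\qquad m=\lfloor k/2\rfloor.$$
This is nondecreasing in $k$. We achieve the ratio $\mu_k$ by letting a potential choose the next set.

Take the family from Lemma 3.1. A subset $X\subseteq S$ can be covered at cost $p_S(X)=\min\{c_S,2w(X)\}$. For $X\subseteq S$ and $U\subseteq L$, define
$$\Psi_S(X)=\sum_{\emptyset\ne Y\subseteq X}\frac{p_S(Y)}{|Y|\binom{|X|}{|Y|}},\qquad\Phi(U)=\sum_Sx_S\Psi_S(S\cap U).$$

**Lemma 5.1.** *For every nonempty $U\subseteq L$, some $T\in\mathcal S$ meeting $U$ satisfies*
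$$\Phi(U)-\Phi(U\setminus T)\ge p_T(T\cap U).$$

*Proof.* Comparing the coefficients of each $p_S(Y)$, using $\binom{r-1}{j}=\frac{r-j}r\binom rj$, gives
$$\sum_{e\in X}\big(\Psi_S(X)-\Psi_S(X\setminus\{e\})\big)=p_S(X).\tag{5.1}$$

Let $X_\theta$ keep each element of $X$ independently with probability $\theta$. The beta integral gives $\Psi_S(X)=\int_0^1\mathbb E\,p_S(X_\theta)\,d\theta/\theta$. Since $p_S$ is submodular, so is $\Psi_S$. Thus
$$\Psi_S(X)-\Psi_S(X\setminus T)\ge\sum_{e\in X\cap T}\big(\Psi_S(X)-\Psi_S(X\setminus\{e\})\big).$$

Set $X=S\cap U$, multiply by $x_Sx_T$, and sum over $S$ and $T$. By $\sum_{T\ni e}x_T=1$ and (5.1),
$$\sum_Tx_T\big(\Phi(U)-\Phi(U\setminus T)\big)\ge\sum_Sx_S\,p_S(S\cap U).$$
Sets disjoint from $U$ contribute zero to both sides, so the lemma follows. ∎

**Theorem 5.1.** *For every fixed $k\ge3$, a deterministic polynomial-time algorithm finds a cover of length at most $\mu_k\,\mathrm{LP}$. Moreover,*
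$$\mu_k\le1+\ln2-\frac1{2(k+1)}<\lambda_k .$$

*Proof.* Start with $U=L$. Repeatedly choose $T$ as in Lemma 5.1, cover $T\cap U$ at cost $p_T(T\cap U)$, and remove it from $U$. For fixed $k$, the potential is computable in polynomial time. The total cost is at most $\Phi(L)$.

If $|S|=r$, the average of $p_S$ over the $j$-element subsets of $S$ is at most $\min\{c_S,2jw(S)/r\}$. Since $w(S)\le c_S$, we get $\Psi_S(S)\le\mu_rc_S\le\mu_kc_S$. Hence $\Phi(L)\le\mu_k\mathrm{LP}$.

For the comparison, observe that
$$1+\ln2-\mu_k=\int_0^1\frac{y^{2m}}{1+y}\,dy\ge\frac1{2(k+1)}.$$
On the other hand, $1-\exp(-y)\ge y-y^2/2$ for $y\ge0$ gives
$$1+\ln2-\lambda_k\le\frac{(\ln2)^2}{2(k-1)}<\frac1{4(k-1)}\le\frac1{2(k+1)}.\qquad∎$$

## 6 Extensions

In the *length-constrained* lane covering problem, feasible cycles must also have length at most a given bound. If the instance has a solution, the triangle inequality shows that all round trips are feasible. For fixed $k$, we can solve (3.1) by listing the feasible cycles. Theorems 4.1 and 5.1 therefore hold for this problem when $k$ is fixed. The lower bounds below also apply, since the length bound can be chosen to be vacuous.

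## 7 Lower Bounds

For a subfamily $\mathcal F$ of a set system, let $\mathrm{unc}(\mathcal F)$ be the number of elements that it leaves uncovered. Throughout this section, $s=\lfloor k/2\rfloor\ge2$. Call a cycle in the incidence graph of a set system *short* if it passes through at most $2s^2$ sets.

### 7.1 From set systems to lanes

**Lemma 7.1.** *Let $(L,\mathcal T)$ be a set system with no short cycle, whose sets have between $1$ and $s$ elements. In polynomial time, one can construct a lane covering instance in which $L$ is the set of lanes and every lane has length one, such that:*

(a) *every $T\in\mathcal T$ lies in a feasible cycle of length at most $s+1$;*

(b) $\mathrm{OPT}\ge\min_{\mathcal F\subseteq\mathcal T}\big((s+1)|\mathcal F|+2\,\mathrm{unc}(\mathcal F)\big)$.

*Proof.* We build an undirected multigraph $G$. For each $e\in L$, create two vertices $e^-,e^+$ joined by an edge of length one. The lane $e$ is directed from $e^-$ to $e^+$.

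For each $T=\{e_1,\dots,e_r\}$, add $r$ *connectors* $e_i^+e_{i+1}^-$, with indices taken cyclically. Give each the length $(s+1-r)/r\ge1/s$. The lanes and connectors of $T$ form a cycle $\Gamma_T$ with $2r\le k$ edges and length $s+1$. The metric is the shortest-path distance in $G$, truncated at $2s$. This proves (a).

*We claim that every simple cycle $C$ of $G$ of length less than $2s$ is some $\Gamma_T$.* Note that $C$ has fewer than $2s^2$ connectors.

Suppose that $C$ uses a connector $a$ of $T$ but misses another connector $b$ of $T$. Deleting $a$ and $b$ from $\Gamma_T$ divides the lanes of $T$ into two nonempty parts. The path $C-a$ goes from the vertices of one part to those of the other. Take its portion from the last visit to the first part until the next visit to the second. This portion uses no connector of $T$, since only $a$ and $b$ join the parts. It gives a walk in the incidence graph between two distinct elements of $T$ that avoids the node $T$. Together with $T$, this yields a short cycle, a contradiction.

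So the connectors of $C$ are exactly those of some $m$ sets. Here $m\ge1$ because the lanes form a matching, and $m<2s^2$. The incidence graph of these $m$ sets is therefore a forest.

Suppose $p$ lanes lie in two or more of these sets, and account for $z$ incidences. Then $2p\le z\le m+p-1$, so $z\le2(m-1)$. A lane $e$ lying in exactly one of the sets belongs to $C$, because $e^+$ meets exactly one connector of $C$. Thus $C$ has length at least $m(s+1)-2(m-1)$. This is at least $2s$ if $m\ge2$. Hence $m=1$, and the claim follows.

In particular, every simple cycle of $G$ has length at least $s+1$, so every lane has length exactly one in the metric.

To prove (b), take any cover and assign each lane to one cycle containing it. Lanes are vertex-disjoint, so a feasible cycle contains at most $s$ of them. A cycle of length at least $2s$ therefore pays at least two for each assigned lane.

Expand any shorter cycle into a closed walk of the same length in $G$, keeping its lanes. The edges traversed an odd number of times form an edge-disjoint union of simple cycles. By the claim and the length bound, this union is empty or a single $\Gamma_T$. Every assigned lane outside it is traversed at least twice. So the cycle either pays two for each assigned lane, or pays $s+1$ plus two for each assigned lane outside $T$. Let $\mathcal F$ consist of the sets $T$ that arise, and sum over the cycles. ∎

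### 7.2 Hard set systems

An *$(N,R)$-system* has a universe $\Omega$ and at most $NR$ sets, each of size $D=|\Omega|/N$, with every element in at most $R$ sets. It is *$\varepsilon$-resistant* if every subfamily $\mathcal F$ satisfies
$$\frac{|\mathcal F|}N+\frac{2\,\mathrm{unc}(\mathcal F)}{|\Omega|}\ge1+\ln2-\varepsilon.\tag{7.1}$$
Only families with $|\mathcal F|\le2N$ need to be checked. We will use that $\tau+2\exp(-\tau)\ge1+\ln2$ for all real $\tau$.

A *projection game* is a bipartite graph on $X\cup Y$ with label sets $\Sigma_X,\Sigma_Y$ and a map $\pi_{uv}:\Sigma_X\to\Sigma_Y$ on each edge $uv$. A labeling $\sigma$ satisfies $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$.

We use the following consequence of the PCP and parallel repetition theorems [1, 15], in the regular form obtained from [5]. For every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish satisfiable games from games in which every labeling satisfies at most an $\eta$ fraction of the edges. This holds for simple biregular graphs whose degrees and label sets have size at most $\eta^{-O(1)}$.

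**Lemma 7.2.** *There is an absolute constant $a\ge1$ with the following property. For every fixed $\varepsilon\in(0,1/2)$ and $R=\lceil\varepsilon^{-a}\rceil$, it is NP-hard to distinguish $(N,R)$-systems in which $N$ sets partition $\Omega$ from $\varepsilon$-resistant ones. This holds with $D$ bounded by a function of $\varepsilon$.*

*Proof.* Let $h=\lceil c/\varepsilon\rceil$ for a large absolute constant $c$. Take a game with $\eta=h^{-7}$, and let $N=|X|$.

The elements of $\Omega$ are the tuples $(v,u_1,\dots,u_h,y)$, where $v\in Y$, each $u_i$ is a neighbor of $v$, and $y:\Sigma_Y\to\{1,\dots,h\}$. For $u\in X$ and $\alpha\in\Sigma_X$, the set $B(u,\alpha)$ contains such a tuple if, for some $i$,
$$u_i=u\quad\text{and}\quad y(\pi_{uv}(\alpha))=i.$$
For a uniformly random tuple, these $h$ events are disjoint and each has probability $1/(Nh)$. So every set has size $|\Omega|/N$, which is bounded in terms of $\varepsilon$. Any $R\ge h|\Sigma_X|=\varepsilon^{-O(1)}$ satisfies the other requirements.

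If $\sigma$ satisfies the game, the sets $B(u,\sigma(u))$ partition $\Omega$. Indeed, a tuple belongs only to the one with $u=u_i$ for $i=y(\sigma(v))$.

Now suppose that no labeling satisfies more than an $\eta$ fraction of the edges. Let $|\mathcal F|=\tau N$ with $\tau\le2$, and put $\Lambda_u=\{\alpha:B(u,\alpha)\in\mathcal F\}$. For a random tuple, let $P_i=\pi_{u_iv}(\Lambda_{u_i})$. By Markov's inequality, some list $\Lambda_{u_i}$ has more than $h^2$ labels with probability at most $2/h$.

For $i\ne i'$, the probability that both lists have at most $h^2$ labels and $P_i\cap P_{i'}\ne\emptyset$ is at most $h^4\eta$. To see this, label each $u$ randomly from its list. Independently, label each $v$ by projecting a random label from the list of a random neighbor. Use arbitrary labels for empty lists. The expected fraction of satisfied edges is at least $h^{-4}$ times the probability in question.

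Thus the $P_i$ are pairwise disjoint except with probability $3/h$. When they are disjoint, a random $y$ leaves the tuple uncovered with probability $(1-1/h)^{\sum_i|P_i|}$. Since $|P_i|\le|\Lambda_{u_i}|$, Jensen's inequality gives
$$\frac{\mathrm{unc}(\mathcal F)}{|\Omega|}\ge(1-1/h)^{h\tau}-\frac3h\ge\exp(-\tau)-O(1/h).$$
This implies (7.1) when $c$ is large enough. ∎

### 7.3 Making the sets small and removing short cycles

Given an $(N,R)$-system with $R\ge2$, put $M=4s^4(sR)^{2s^2}D$. Replace each set by $M$ *copies* and each element by $sM/D$ *children*. There are $n=sNM$ children in total. For every set containing its parent, each child joins one uniformly random copy of that set. All these choices are independent.

The size of a copy is binomial with mean $s$ and variance at most $s$. Its *excess* $\max\{0,\text{size}-s\}$ therefore has expectation at most $\sqrt s$.

Let $K$ be the sum, over all short cycles of the new system, of the number of children on the cycle. A cycle through $i$ copies projects to one of at most $|\Omega|(DR)^i$ closed walks in the original incidence graph. Each walk has at most $(sM/D)^iM^i$ lifts to cycles, and each lift is present with probability at most $M^{-2i}$. Hence
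$$\mathbb EK\le\sum_{i\le2s^2}i\,|\Omega|(sR)^i\le NM=n/s.\tag{7.2}$$

Now *clean* the system. Delete every child on a short cycle from all copies, shrink any oversized copy to $s$ children, and discard empty copies. All children remain in the universe. Apply Lemma 7.1 to obtain an instance with $n$ lanes.

A *fractional partition* of the original system is a weighting $x\ge0$ of its sets in which each element receives total weight one. Its total weight is necessarily $N$.

**Lemma 7.3.** *The resulting instance has the following properties.*

(a) *If the original system has a fractional partition, then $\mathrm{LP}\le(1+41/\sqrt s)\,n$ with probability at least $0.9$. If the partition is integral, the same holds for $\mathrm{OPT}$.*

(b) *If the original system is $\varepsilon$-resistant and $\varepsilon^2s\ge\ln(3R)+2$, then $\mathrm{OPT}\ge(1+\ln2-3\varepsilon)\,n$ with probability at least $0.9$.*

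*Proof.* (a) Give each copy the weight of its original set, and let $E_x$ be the weighted sum of the excesses. Cleaning removes at most $K+E_x$ units of coverage, which we restore by round trips. By Lemma 7.1(a), the total cost is at most
$$n+n/s+2(K+E_x).\tag{7.3}$$
This cover is integral if $x$ is. Since $\mathbb E(K+E_x)\le n/s+NM\sqrt s\le2n/\sqrt s$, Markov's inequality proves (a).

(b) Cleaning can only increase $\mathrm{unc}$, so we consider the system before cleaning. Fix a family $\mathcal F$ of copies, and let $\theta_S$ be the fraction of the copies of $S$ in $\mathcal F$. A child of $\omega$ is uncovered with probability $\prod_{S\ni\omega}(1-\theta_S)$. This is also the probability that $\omega$ is uncovered when each original set $S$ is chosen independently with probability $\theta_S$. Averaging (7.1) over that choice gives
$$s|\mathcal F|+2\,\mathbb E\,\mathrm{unc}(\mathcal F)\ge(1+\ln2-\varepsilon)\,n.\tag{7.4}$$

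By Hoeffding's inequality, $\mathrm{unc}(\mathcal F)$ falls more than $\varepsilon n$ below its mean with probability at most $\exp(-2\varepsilon^2sNM)$. Families of more than $2NM$ copies already cost more than $2n$. There are at most $(3R)^{2NM}$ other families. The total failure probability is at most $\exp(-4NM)<0.1$, and Lemma 7.1(b) finishes the proof. ∎

**Theorem 7.1.** *The following hold even when all lanes have length one.*

(a) *There are absolute constants $C,k_1$ such that, for every fixed $k\ge k_1$, no randomized polynomial-time algorithm for lane covering has expected ratio $1+\ln2-C\sqrt{\ln k/k}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

(b) *For every $\varepsilon>0$ and every sufficiently large fixed $k$, it is NP-hard to approximate lane covering within $1+\ln2-\varepsilon$.*

*Proof.* (a) Apply Lemma 7.2 with $\varepsilon=\sqrt{a\ln s/s}$. For large $s$, we have $\varepsilon^2s=a\ln s\ge\ln(3R)+2$. Lemma 7.3 gives a randomized polynomial-time reduction with gap
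$$\frac{1+\ln2-3\varepsilon}{1+41/\sqrt s}=1+\ln2-O\big(\sqrt{\ln k/k}\big).$$
Given an algorithm of expected ratio $\rho$, the best of $O(k)$ runs has ratio at most $(1+1/k)\rho$ with probability $0.9$. For large enough $C$, the algorithm in the statement would therefore solve the problem of Lemma 7.2 with bounded error.

(b) We derandomize the construction. Fix $\varepsilon\in(0,1/2)$ and apply Lemma 7.2. Take $s$ large enough that $s\ge R(R+D)/\varepsilon^2$. All of $R,D,s,M$ are then bounded by constants.

Call an original element *faulty* if, for some family of copies, the number of its uncovered children is more than $\varepsilon sM/D$ below its mean. At most $2^{RM}$ families are relevant to one element. By Hoeffding's inequality, an element is faulty with probability at most
$$2^{RM}\exp(-2\varepsilon^2sM/D)\le\exp(-RM)\le\varepsilon .$$

Let $F$ count the children of faulty elements, and let $E$ be the sum of the excesses of all copies. We have $\mathbb EE\le nR/\sqrt s\le\varepsilon n$. Together with (7.2), this gives
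$$\mathbb E(K+E+F)\le3\varepsilon n.$$
The variable $K+E+F$ is a sum of polynomially many terms, each depending on a bounded number of random choices. The method of conditional expectations finds an outcome with $K+E+F\le3\varepsilon n$ in polynomial time.

If the original system has a partition, (7.3) gives $\mathrm{OPT}\le(1+7\varepsilon)n$. If it is $\varepsilon$-resistant, every family of copies leaves at least its expected number of uncovered children, minus $\varepsilon n+F\le4\varepsilon n$. Then (7.4) and Lemma 7.1(b) give $\mathrm{OPT}\ge(1+\ln2-9\varepsilon)n$. Rescaling $\varepsilon$ proves the claim. ∎

### 7.4 Integrality gap

The same construction gives an unconditional bound for the relaxation.

**Theorem 7.2.** *For all sufficiently large $k$, the integrality gap of (3.1) lies between*
$$1+\ln2-O\big(\sqrt{\ln k/k}\big)\qquad\text{and}\qquad1+\ln2-\frac{\exp(-(\ln\ln k)^2)}{\sqrt k}.$$

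*Proof.* The upper bound is Theorem 4.1.

For the lower bound, let $\varepsilon=\sqrt{\ln s/s}$ and $h=\lceil c/\varepsilon\rceil$ for a large absolute constant $c$. Let $\Omega$ consist of the $h$-element subsets of $\{1,\dots,h^2\}$. For each $i\le h^2$, take the set of all members of $\Omega$ that contain $i$. This is an $(h,h)$-system, and the weights $1/h$ form a fractional partition.

For $\tau\le2$, any $\tau h$ of the sets leave uncovered a fraction
$$\prod_{i=0}^{h-1}\Big(1-\frac{\tau h}{h^2-i}\Big)\ge\Big(1-\frac\tau{h-1}\Big)^h\ge\exp(-\tau)-O(1/h)$$
of $\Omega$. So the system is $\varepsilon$-resistant. For large $s$, we also have $\varepsilon^2s\ge\ln(3h)+2$. Both conclusions of Lemma 7.3 therefore hold simultaneously with positive probability, which gives the lower bound. ∎
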